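# Minimax rates for locally private load flattening with electric vehicles and storage, at any time resolution

Claude

*Autonomous unpublished manuscript*

***Abstract*— This article determines, up to factors polylogarithmic in $N$, how precisely $N$ storage devices can flatten a load over $T$ time slots when their messages are $\varepsilon$-locally differentially private, with $\varepsilon\le1$. The tracking cost is quadratic and a quadratic wear cost has weight $\sigma\in[0,1]$. Devices are lossless and have bounded power and bounded average consumption. Each has at most $K$ sessions with constant power limits and a capacity of at least $T/K$ slots at unit power. With $N_\varepsilon=N\varepsilon^2$, the minimax excess cost per slot is $\min\{1,\,T/N_\varepsilon,\,K/(\sigma N_\varepsilon),\,\sqrt{K/N_\varepsilon}\}$. For vehicles, which consume nothing while plugged in and have one-way or symmetric two-way chargers, it is $\min\{1,K/N_\varepsilon\}$. Both rates have bounds that do not depend on $T$. They are attained by an incremental dual splitting method in which the whole fleet sends $N$ bits. The lower bounds hold for protocols with any amount of public interaction.**

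## I. Introduction

The problem studied here is that of a fleet of batteries that must follow a common target without disclosing individual constraints. Belletti, Le Floch, Moura and Bayen [1] approached it by dual splitting. A price is broadcast, agents return noisy best responses, and the noise averages out faster for the fleet than for an eavesdropper. They measure privacy by the mean square error of the eavesdropper on a whole schedule. This criterion weakens as the time grid is refined, since someone who asks whether a car was away during an hour can average over the slots of that hour. Local differential privacy [2] does not have this defect. However, noise calibrated to it leads to an error of order $T/(N\varepsilon^2)$ per slot, which is the optimal error for privately averaging vectors in a cube [3].

Several other private methods apply to such problems. Those of [4] and [5] rely on a trusted party, and their error bounds grow with the number of slots. The method of [6] perturbs the objective functions and takes the feasible set to be public. For private averaging, the dimension can be replaced by geometric measures of the set of possible inputs [7], [8]. These do not apply directly, because the best responses of a single vehicle can range over all the vertices of a cube as the price varies. To our knowledge, the precision attainable under actual battery constraints was not known.

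We determine it, up to polylogarithmic factors in $N$, for the lossless devices of Section II and for $\varepsilon,\sigma\le1$. Suppose that each device has at most $K$ sessions and a capacity of at least $T/K$.

- For vehicles with one-way or symmetric two-way chargers, the number of sessions replaces the number of slots. The rate is $\min\{1,K/(N\varepsilon^2)\}$ (Theorem 1).
- For devices that may consume while connected, such as idealized water heaters, the effective dimension is $\min\{T,K/\sigma,\sqrt{KN\varepsilon^2}\}$ (Theorem 2).

On a fine grid and without wear cost, the two kinds of fleet therefore have different exponents, $N^{-1}$ and $N^{-1/2}$.

The upper bounds come from encoding a best response relative to the price that caused it. We use the incremental method of [1] in its conditional gradient form [9], the sign mechanism of [3], factorization [8], the binary tree of [10], and the reproducing kernel approach to private functions [11]. Threshold rules for storage are classical [12], and our treatment of two-way chargers borrows the convex hull decomposition of [13]. The information bound behind the lower bounds is of the type found in [14], [15]. What is new is the pair of codes in Lemmas 3 and 4, the hard fleet of Section V-B, and the resulting rates.

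Section II defines the devices and protocols. Section III gives the algorithm and its codes. Section IV proves that the algorithm is private and bounds what any private protocol can learn. Section V derives the minimax rates.

## II. General problem formulation

There are $N\ge2$ agents and $T$ slots. For $a,b\in\mathbb R^T$, write $\langle a,b\rangle=\frac1T\sum_ta_tb_t$ and $\|a\|^2=\langle a,a\rangle$. Agent $n$ chooses a schedule $u_n$ in a private set $\mathcal C_n$, and $\bar u=\frac1N\sum_nu_n$ is the average load. The target $o\in[-1,1]^T$ and the weight $\sigma\in[0,1]$ are public.

**Main problem:**
$$
F^*=\min_{u_n\in\mathcal C_n}F(u),\qquad F(u)=\tfrac12\|\bar u-o\|^2+r(u),\qquad r(u)=\frac{\sigma}{2N}\sum_{n=1}^N\|u_n\|^2. \tag{1}
$$

This is the load flattening problem of [1], divided by $T$.

Fix a public integer $K\in\{1,\dots,T\}$. A *storage device* is specified by:

- a partition of the slots into at most $K$ intervals, called *sessions*;
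- power limits $-1\le p_t^-\le p_t^+\le1$, constant on each session;
- a consumption profile with $\sum_t|c_t|\le T$;
- a capacity $B\ge T/K$ and an initial level $x_0\in[0,B]$.

Its feasible schedules are those that satisfy
$$
p_t^-\le u_t\le p_t^+,\qquad x_t=x_{t-1}+u_t-c_t\in[0,B].
$$
At the last slot of each session, $x_t$ may be further confined to a closed interval. All these data are private, and the feasible set is assumed nonempty.

A *vehicle* is a storage device each of whose sessions is of one of two kinds. Either $p^-=p^+=0$, or $c=0$ and the power range is $[0,p]$ or $[-p,p]$ for some private $p$. For example, a car that makes two trips a day and takes five hours to fill at unit power has $K=5$, whatever $T$ is.

A *protocol* is a finite sequence of public messages. Each message is produced by one agent from its device, its private coins, public coins and the earlier messages. The transcript $\Pi$ consists of the messages and the public coins. Each agent then selects a feasible schedule $\hat u_n$ from its device, its coins and $\Pi$. The protocol is *$\varepsilon$-private* if changing one device changes the probability of any set of transcripts by a factor of at most $e^\varepsilon$. As in [1], it is the messages that are protected, and $\hat u_n$ is not published.

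Let $\mathcal R_{\rm sto}$ be the infimum, over $\varepsilon$-private protocols, of the largest value of $\mathbb E F(\hat u)-F^*$ over targets and fleets of storage devices. Define $\mathcal R_{\rm veh}$ likewise for vehicles. Throughout,
$$
0<\varepsilon\le1,\qquad N_\varepsilon=N\varepsilon^2,\qquad L=\log_2N .
$$
The constants $c_0,C_0$ and those in $O(\cdot)$ are absolute. We write $[s]_a^b$ for the projection of $s$ on $[a,b]$.

## III. Distributed optimization

This section reduces (1) to the construction of codes for best responses, and then constructs them. We assume here that $\sigma>0$.

### A. Dual splitting with one-bit messages

*1) Dual function:* The best response to a price $\lambda$ is
$$
u_n(\lambda)=\operatorname{argmin}_{u\in\mathcal C_n}\ \langle\lambda,u\rangle+\tfrac\sigma2\|u\|^2 .
$$
The dual function $D(\lambda)=\langle\lambda,\bar u(\lambda)-o\rangle-\frac12\|\lambda\|^2+r(u(\lambda))$ is concave and is at most $F^*$. Expanding the squares in (1) gives, for any $u$ and $u^*$ and any $\sigma\ge0$,
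$$
F(u)-F(u^*)\ge\tfrac12\|\bar u-\bar u^*\|^2+\frac1N\sum_n\langle\bar u^*-o+\sigma u_n^*,\,u_n-u_n^*\rangle. \tag{2}
$$
The last sum is nonnegative when $u^*$ is optimal and $u$ is feasible.

*2) Codes:* Inner products and norms in auxiliary Hilbert spaces are denoted by $a\cdot b$ and $|a|$. A *$(\Gamma,\beta)$-code* for a set $\mathcal U\subset\mathbb R^T$ is a list of vectors $\psi_1,\dots,\psi_T$ such that $\frac1T\sum_t|\psi_t|^2\le\Gamma$, and every $u\in\mathcal U$ has a codeword $v$ with
$$
|v|\le1,\qquad \|u-(\psi_t\cdot v)_t\|\le\beta .
$$
Projecting on the span of the $\psi_t$ makes the space finite dimensional. The cube $[-1,1]^T$ has the $(T,0)$-code $\psi_t=\sqrt T e_t$.

A *code for the price $\lambda$* is a code for the set of best responses to $\lambda$ of all devices in the class. It depends only on public data.

*3) Incremental method:* Put $\eta_i=2/(i+1)$ and $\omega_i=2i/(N(N+1))$.

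> **Data:** Target $o$, a $(\Gamma,\beta)$-code for each price in $[-2,2]^T$
>
> **Result:** Schedules $\hat u_n$, price $\hat\lambda$
>
> Set $Z_0=0$. **For** $i=1,\dots,N$:
>
> 1. Broadcast $\lambda_i=[Z_{i-1}-o]_{-2}^{2}$. Let $(\psi_t)$ be its code.
> 2. Publicly draw a uniform agent $n$ and a standard Gaussian vector $g$. If this is the $j$-th time that $n$ is drawn, set $\tau=\tanh(2^{-j-1}\varepsilon)$.
> 3. Agent $n$ finds a codeword $v$ of $u_n(\lambda_i)$. It sends a random $y\in\{-1,1\}$ with mean $\tau|v|\operatorname{sign}(g\cdot v)$.
> 4. Set $z_i=\sqrt{\pi/2}\,\tau^{-1}y\,(g\cdot\psi_t)_t$ and $Z_i=(1-\eta_i)Z_{i-1}+\eta_iz_i$.
>
> Set $\hat\lambda=\sum_i\omega_i\lambda_i$. Each agent keeps $\hat u_n=\sum_i\omega_iu_n(\lambda_i)$.

**Algorithm 1:** One-bit incremental dual method

The schedules are feasible by convexity. Since $\mathbb E[|v|\operatorname{sign}(g\cdot v)\,g]=\sqrt{2/\pi}\,v$, we can write
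$$
z_i=\bar u(\lambda_i)+b_i+\xi_i ,
$$
where $\|b_i\|\le\beta$ and the $\xi_i$ are martingale differences. Moreover $\tau\ge2^{-j}\varepsilon/3$, and $j-1$ is binomial with parameters $i-1$ and $1/N$, so that $\mathbb E4^j\le4e^3$. Hence
$$
\mathbb E\|\xi_i\|^2\le\mathbb E\|z_i\|^2\le G^2:=1200\,\Gamma/\varepsilon^2 .
$$
By convexity $\mathbb E\|Z_i\|^2\le G^2$ as well.

*4) Convergence:* Let $H(a)=\max_{\lambda\in[-2,2]^T}\langle\lambda,a\rangle-\frac12\|\lambda\|^2$. This function is convex, has the 1-Lipschitz gradient $[a]_{-2}^2$, and equals $\frac12\|a\|^2$ on $[-2,2]^T$. Define $r_0=0$ and
$$
r_i=(1-\eta_i)r_{i-1}+\eta_ir(u(\lambda_i)),\qquad \Phi_i=H(Z_i-o)+r_i .
$$
Smoothness and the identity $H(Z_{i-1}-o)=\langle\lambda_i,Z_{i-1}-o\rangle-\frac12\|\lambda_i\|^2$ give
$$
\Phi_i\le(1-\eta_i)\Phi_{i-1}+\eta_i\Big(D(\lambda_i)+\langle\lambda_i,b_i+\xi_i\rangle+\tfrac{\eta_i}2\|z_i-Z_{i-1}\|^2\Big).
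$$
Unrolling gives the $i$-th bracket the weight $\omega_i$. As $\sum_i\omega_i\eta_i\le4/N$ and $D$ is concave,
$$
\mathbb E\Phi_N\le\mathbb ED(\hat\lambda)+2\beta+8G^2/N .
$$

Let $X$ be the average load of $\hat u$, let $X^*$ be the optimal load, and put $\xi=\sum_i\omega_i\xi_i$. Then $Z_N-X=\xi+\sum_i\omega_ib_i$. Convexity of $H$ and $r$ yields
$$
F(\hat u)\le\Phi_N+\langle X-o,X-Z_N\rangle\le\Phi_N+2\beta-\langle X^*-o,\xi\rangle+\tfrac14\|X-X^*\|^2+\|\xi\|^2 .
$$
Here $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le2G^2/N$. By (2), $\frac14\|X-X^*\|^2\le\frac12(F(\hat u)-D(\hat\lambda))$. Taking expectations and rearranging proves the following.

**Lemma 1:** Algorithm 1 satisfies $\mathbb E[F(\hat u)-D(\hat\lambda)]\le8\beta+24000\,\Gamma/N_\varepsilon$.

### B. Codes for best responses

*1) Tree code:* Call a sequence $w_1,\dots,w_M$ in a Hilbert space *$V$-regular* if $|w_i|^2\le V$ for all $i$ and
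$$
\sum_k|w_{b_k}-w_{a_k}|^2\le V\quad\text{whenever }a_1\le b_1<a_2\le b_2<\cdots
$$
Fix an integer $J\ge1$. The *blocks* of level $j\in\{0,\dots,J\}$ are the nonempty sets $\{i:\lfloor2^j(i-1)/M\rfloor=k\}$. They form a binary tree of intervals.

Let $\Delta_I$ be the value of $w$ at the first index of $I$ minus its value at the first index of the parent of $I$. At the root, let $\Delta_I=w_1$. Each parent has at most one child with $\Delta_I\ne0$, so each level contributes at most $V$ to $\sum_I|\Delta_I|^2$.

Let $i^\circ$ be the first index of the level-$J$ block that contains $i$. Such a block has at most $M2^{-J}$ indices besides its first. Applying regularity to the worst index of each block gives the last claim below, and the first follows by telescoping.

**Lemma 2:** For a $V$-regular sequence,
$$
w_{i^\circ}=\sum_{I\ni i}\Delta_I,\qquad\sum_I|\Delta_I|^2\le(J+1)V,\qquad\frac1M\sum_i|w_i-w_{i^\circ}|^2\le V2^{-J}.
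$$

Suppose now that $(w_t)$ is private and $V$-regular, and that vectors $k_t$ are public. Set
$$
v=\frac{(\Delta_I)_I}{\sqrt{(J+1)V}},\qquad\psi_t=\sqrt{(J+1)V}\,\big(k_t\mathbf 1_{t\in I}\big)_I .
$$
Then
$$
|v|\le1,\qquad\psi_t\cdot v=k_t\cdot w_{t^\circ},\qquad|\psi_t|^2=(J+1)^2V|k_t|^2. \tag{3}
$$

*2) Thresholds:* Fix a device and a price $\lambda\in[-2,2]^T$. The constraints are polyhedral, so the bounds on $x_t$ have Lagrange multipliers. Their tail sums define thresholds $\theta_t$ such that the best response is
$$
u_t=\big[(\theta_t-\lambda_t)/\sigma\big]_{p_t^-}^{p_t^+}. \tag{4}
$$
When $t$ and $t+1$ belong to the same session, $\theta_{t+1}>\theta_t$ requires $x_t=B$, and $\theta_{t+1}<\theta_t$ requires $x_t=0$.

Cut each session at every jump of $\theta$ whose sign differs from that of the previous jump in the session. Between these two jumps $x$ travels at least $B\ge T/K$. Its total travel is at most $\sum_t|u_t|+\sum_t|c_t|\le2T$, so there are at most $2K$ cuts. The horizon thus splits into at most $3K$ *runs*. On each run the power limits are constant and $\theta$ is monotone.

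*3) General storage:* The agent encodes the power it would draw in each slot at each price, with its thresholds held fixed. Projecting $\theta_t$ on $[-3,3]$ leaves (4) unchanged. After doing so, define
$$
w_t(s)=\big[(\theta_t-s)/\sigma\big]_{p_t^-}^{p_t^+},\qquad s\in[-2,2].
$$
We regard $w_t$ as an element of the Sobolev space with norm $|w|^2=\int_{-2}^2(\sigma w'^2+w^2/\sigma)$. Since
$$
w(s)^2\le\tfrac14\int w^2+2\int|ww'|\le2|w|^2,
$$
evaluation at $\lambda_t$ is represented by a public vector $k_t$ with $|k_t|^2\le2$. By (4), $u_t=k_t\cdot w_t$.

The derivative of $w_t$ is $-1/\sigma$ on an interval of length at most $2\sigma$ and zero elsewhere. Hence $|w_t|^2\le2+4/\sigma\le6/\sigma$.

Let $a,b$ lie in the same run and put $d=|\theta_a-\theta_b|$. The derivatives of $w_a$ and $w_b$ differ on a set of measure at most $2d$. Also $\int(w_a-w_b)^2\le2\int|w_a-w_b|\le4d$. Therefore $|w_a-w_b|^2\le6d/\sigma$.

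Disjoint increments inside a run thus contribute at most $36/\sigma$, because $\theta$ is monotone there with range at most 6. At most $3K$ increments straddle two runs, and each contributes at most $24/\sigma$. So $(w_t)$ is $(180K/\sigma)$-regular. Lemma 2 and (3) now give the first code.

**Lemma 3:** For storage devices, every price in $[-2,2]^T$ has a code with
$$
\Gamma=360(J+1)^2K/\sigma,\qquad\beta^2=360K2^{-J}/\sigma .
$$

*4) Patterns of a vehicle:* To remove the factor $1/\sigma$ for vehicles, we show that their responses are concatenations of a few *patterns*. These are of two kinds.

A *monotone pattern* is a vector $(f(\lambda_t))_t$, where $f$ is nonincreasing with values in $[-1,1]$.

For the second kind, take a time block $I$ and a rating $p\in[0,1]$. Minimize $\sum_{t\in I}(\lambda_tu_t+\sigma u_t^2/2)$ subject to $|u_t|\le p$, to all partial sums being nonpositive, and to the total being zero. Concatenate the solutions over the blocks of level $j$ to obtain $s^{j,+,p}\in\mathbb R^T$. Define $s^{j,-,p}$ in the same way with nonnegative partial sums. These are the *canonical patterns*. Given $j$, the sign and $p$, they depend only on public data.

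In a session with range $[0,p]$ and $c=0$, the level $x$ is monotone. Every profile within the power limits that has the same total energy is therefore feasible. The response has a constant threshold there, so it agrees with a monotone pattern. The same holds trivially when $p^-=p^+=0$.

Now consider a session with range $[-p,p]$, and a block $I=\{a+1,\dots,b\}$ of level $j$ inside one run. By symmetry, suppose that $\theta$ is nondecreasing on $I$. If it has at most one rise in $I$, the response there consists of at most two monotone patterns. Otherwise, let $t_1<t_2$ be its first and last rises. The threshold is constant up to $t_1$ and after $t_2$. We claim that
$$
u_t=s^{j,+,p}_t\qquad(t_1<t\le t_2). \tag{5}
$$

Call a path on $[a,b]$ admissible if it is nonpositive and has increments in $[-p,p]$. By (4) and complementary slackness, $\zeta_t=x_t-B$ is the unique cheapest admissible path with its endpoints. Let $\zeta'$ be the path of partial sums of the canonical solution, whose endpoints are zero.

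The paths $\min(\zeta,\zeta')$ and $\max(\zeta,\zeta')$ are admissible, and have the endpoints of $\zeta$ and $\zeta'$ respectively. At each slot, their two increments lie between those of $\zeta$ and $\zeta'$ and have the same sum. By convexity, their total cost is no larger than that of $\zeta$ and $\zeta'$. Uniqueness forces $\zeta\le\zeta'$.

Since $\zeta$ vanishes at $t_1$ and $t_2$, so does $\zeta'$. Between these times both paths solve the same strictly convex problem, which proves (5).

*5) Encoding the patterns:* We first check that
$$
\frac1T\sum_t|s_t^{j,\pm,p}-s_t^{j,\pm,p'}|\le2|p-p'|. \tag{6}
$$
Take the sign $+$ and one block. Let $(u,\zeta,\theta)$ and $(u',\zeta',\theta')$ be the canonical solutions, paths and nondecreasing thresholds for $p$ and $p'$. Let $\{a+1,\dots,b\}$ be a maximal interval on which $\theta'<\theta$.

At $a$, either the block begins or $\theta$ rises, so $\zeta_a=0\ge\zeta'_a$. At $b$, either the block ends or $\theta'$ rises, so $\zeta'_b=0\ge\zeta_b$. Hence $u'-u$ has a nonnegative sum on this interval. By (4), each term is at most $|p-p'|$. It follows that $\sum|u'_t-u_t|\le2|p-p'|(b-a)$ on the interval.

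Intervals where $\theta'>\theta$ are symmetric, and $|u'_t-u_t|\le|p-p'|$ where the thresholds agree. This proves (6).

Fix $j$ and the sign, and round $p$ down to the grid $\{i2^{-J}:0\le i<2^J\}$. By (6), this changes the pattern by at most $4\cdot2^{-J}$ in squared norm. For each $t$, the values $s_t^{j,\pm,p}$ along the grid form a $V_t$-regular sequence, where $V_t$ is one plus twice their total variation. By (6), $\frac1T\sum_tV_t\le5$.

Apply Lemma 2 along the grid, where it is exact. This time the increments $(\Delta_{I,t})_I$ are the public vector. The private vector is the indicator of the $J+1$ grid blocks that contain the rounded rating. After rescaling, this is a code with $\Gamma=5(J+1)^2$.

A monotone pattern is 4-regular once the slots are sorted by price. So (3) with $k_t=1$ encodes these patterns with $\Gamma=4(J+1)^2$ and $\beta^2=4\cdot2^{-J}$. The direct sum of all these codes covers every pattern, with
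$$
\Gamma\le14(J+1)^3,\qquad\beta^2\le4\cdot2^{-J}. \tag{7}
$$

*6) Concatenation:* Each run is a union of $O(J)$ time blocks and at most two fragments of level-$J$ blocks. By paragraph 4, the horizon splits into $M=O(KJ)$ intervals, each of which is such a fragment or carries a single pattern.

Replace $u$ by zero on every level-$J$ block that meets two of these intervals. There are at most $M$ such blocks, each with at most $2T2^{-J}$ slots. The change therefore has squared norm at most $2M2^{-J}$. What remains is a concatenation of at most $2M$ patterns, with changes only between level-$J$ blocks.

Let $w_t$ be the codeword, in the code (7), of the pattern in force at $t$. This sequence is $8M$-regular and $w_{t^\circ}=w_t$. Apply (3), taking for $k_t$ the vectors of the code (7). The squared errors of the patterns add up to at most $8M2^{-J}$, and we obtain the second code.

**Lemma 4:** For vehicles, every price in $[-2,2]^T$ has a code with $\Gamma=O(KJ^6)$ and $\beta^2=O(KJ2^{-J})$, uniformly in $\sigma\in(0,1]$.

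## IV. Privacy preservation

### A. Privacy of the algorithm

Fix the public coins and the earlier messages. Changing the device of agent $n$ changes the probability of its $j$-th bit by a factor of at most $(1+\tau)/(1-\tau)=\exp(2^{-j}\varepsilon)$. It does not affect the conditional laws of the other bits. Since $\sum_{j\ge1}2^{-j}=1$, Algorithm 1 is $\varepsilon$-private.

### B. Limits on learning about the fleet

*1) Random fleets:* Consider any $\varepsilon$-private protocol. Let each agent in some group have a device determined by bits $b_{n,1},\dots,b_{n,m}$, and let the other devices be fixed. Put
$$
\delta=\tfrac1{10}\min\{1,\sqrt{m/N_\varepsilon}\}.
$$
Draw $q$ uniformly from $[\frac12-\delta,\frac12+\delta]^m$. Given $q$, draw the bits independently, with $\mathbb P(b_{n,j}=1)=q_j$. For $q_j\le\frac12$, the superscripts $-$ and $+$ refer to the parameters $q$ and $q+\delta e_j$.

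*2) Posterior laws:* Each message involves the data of one agent only. The likelihood of $\Pi$ is therefore a product with one factor per agent [16], and for fixed $q$ the agents remain independent given $\Pi$. By privacy, each factor varies by a ratio of at most $e^\varepsilon$ as the agent's bits vary.

Let $\rho_{n,j}=\mathbb P_q(b_{n,j}=1\mid\Pi)$. Its odds are those of $q_j$ multiplied by a number in $[e^{-1},e]$ that does not depend on $q_j$. As $q_j\in[0.4,0.6]$, this gives $\rho_{n,j}\in[\frac16,\frac56]$. The derivative
$$
\frac{\partial\rho_{n,j}}{\partial q_j}=\frac{\rho_{n,j}(1-\rho_{n,j})}{q_j(1-q_j)}
$$
lies in $[\frac12,2]$. Hence
$$
\tfrac16\le\rho_{n,j}^\pm\le\tfrac56,\qquad\tfrac\delta2\le\rho_{n,j}^+-\rho_{n,j}^-\le2\delta. \tag{8}
$$
The law of $\hat u_n$ given $\Pi$ and $b_{n,j}$ does not depend on $q_j$. For an agent with a fixed device, the law of $\hat u_n$ given $\Pi$ does not depend on $q$.

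*3) Information in the transcript:* The score of $\Pi$ for $q_j$ is $\sum_n(\rho_{n,j}-q_j)/(q_j(1-q_j))$. Its terms are uncorrelated, because conditional independence gives, for $n\ne n'$,
$$
\mathbb E_q(\rho_{n,j}-q_j)(\rho_{n',j}-q_j)=\mathbb E_q(b_{n,j}-q_j)(b_{n',j}-q_j)=0 .
$$
The posterior density of an agent's bits, relative to their prior, lies in $[e^{-\varepsilon},e^\varepsilon]$. Bessel's inequality for the standardized bits then gives
$$
\sum_j\frac{(\rho_{n,j}-q_j)^2}{q_j(1-q_j)}\le(e^\varepsilon-1)^2\le3\varepsilon^2 .
$$
So the Fisher informations satisfy $\sum_jI_j(q)\le13N_\varepsilon$ for every $q$.

The total variation distance between the two laws of $\Pi$ is at most $\frac12\int_0^\delta\sqrt{I_j(q+se_j)}\,ds$. Average over $j$, and over $q$ conditioned on $q_j\le\frac12$. The point $q+se_j$ has density at most 2 relative to the uniform law. By Jensen's inequality, the average distance is at most $\frac\delta2\sqrt{26N_\varepsilon/m}\le\frac12$.

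The two laws therefore share, on average, at least half of their mass. The uniform law of the parameter is the equal mixture of the laws of $q$ and $q+\delta e_j$. Integrating over the shared mass yields the following.

**Lemma 5:** Let $W_1,\dots,W_m$ be nonnegative functions of the bits and the schedules. Suppose that $\mathbb E^-[W_j\mid\Pi]+\mathbb E^+[W_j\mid\Pi]\ge\kappa$ almost surely, for all $j$ and all $q$ with $q_j\le\frac12$. Then $\frac1m\sum_j\mathbb EW_j\ge\kappa/4$.

## V. Application to load flattening

For the upper bounds, we run Algorithm 1 with a weight $\sigma'\in[\sigma,1]$, $\sigma'>0$, in place of $\sigma$. Every schedule has norm at most 1, so this adds at most $(\sigma'-\sigma)/2$ to the duality gap. We take $J=\lceil4L\rceil$. Any feasible schedules, together with the price zero, have a gap of at most 3. We may therefore assume that $K\le N_\varepsilon$ in the upper bounds.

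### A. Electric vehicles

*1) Attainable precision:* Take $\sigma'=\max\{\sigma,1/N\}$. Lemma 4 gives $\beta=O(1/N)$, and Lemma 1 then bounds the gap by $O(KL^6/N_\varepsilon)$.

*2) Lower bound:* Split the horizon into $m=K$ sessions, each of length at least $T/(2K)$. All vehicles have $B=T$, $x_0=0$ and $c=0$.

A group of $\lfloor N/2\rfloor$ vehicles holds bits. In session $j$, vehicle $n$ has the range $[0,b_{n,j}]$, and its requirement at the end of the session forces it to draw exactly $b_{n,j}$ throughout. The other vehicles have the range $[0,1]$ and no requirements. Let $\phi=\lfloor N/2\rfloor/N\in[\frac13,\frac12]$, and let $o_t=\phi$ for all $t$.

Write $\hat q_j$ for the mean of the bits of session $j$. At an optimum, the free vehicles draw
$$
X_j^*=\frac{\phi(1-\hat q_j)}{1-\phi+\sigma}\in[0,1]
$$
during that session. Let $X_j$ be their mean power over the session under the protocol, and put $W_j=(X_j-X_j^*)^2$. By (2) and Jensen's inequality,
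$$
F(\hat u)-F^*\ge\frac1{16m}\sum_jW_j .
$$

Given $\Pi$, the mean of $X_j$ is the same under both signs. By (8), the means of $X_j^*$ differ by at least $\delta/10$. Lemma 5 thus applies with $\kappa=\delta^2/200$. Together with paragraph 1, this establishes the first rate.

**Theorem 1:** Let $N\ge2$, $1\le K\le T$, $0<\varepsilon\le1$ and $0\le\sigma\le1$. For the vehicles of Section II,
$$
c_0\min\Big\{1,\frac K{N_\varepsilon}\Big\}\ \le\ \mathcal R_{\rm veh}\ \le\ C_0\min\Big\{1,\frac{KL^6}{N_\varepsilon}\Big\}.
$$

### B. General storage

*1) Attainable precision:* The code of the cube, with $\sigma'=\max\{\sigma,1/N\}$, gives a gap of $O(T/N_\varepsilon)$.

If $L\sqrt{K/N_\varepsilon}\le1$, we may instead use Lemma 3 with $\sigma'=\max\{\sigma,L\sqrt{K/N_\varepsilon}\}$. Then $\beta=O(1/N)$, and the gap is
$$
O\Big(\frac{KL^2}{\sigma'N_\varepsilon}+\sigma'-\sigma\Big)=O\Big(\min\Big\{\frac{KL^2}{\sigma N_\varepsilon},\ L\sqrt{\frac K{N_\varepsilon}}\Big\}\Big).
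$$
If $L\sqrt{K/N_\varepsilon}>1$, this minimum exceeds 1 and there is nothing to prove.

*2) A hard fleet:* Put
$$
h=\Big\lfloor\min\Big\{\frac T{2K},\ \frac1{4\sigma},\ \sqrt{\frac{N_\varepsilon}K}\Big\}\Big\rfloor .
$$
If $h<100$, the lower bound of Theorem 2 below follows from Theorem 1, since vehicles are storage devices. Assume that $h\ge100$. Then $\sigma\le1/400$ and $N\ge10^4$.

We build a fleet whose optimal price rises in $h$ steps during each session, which keeps the batteries full between steps. An agent can use its battery to mask the timing of its consumption, but this costs about $1/h$. Otherwise the protocol must learn $Kh$ private frequencies.

There are $K$ sessions, each made of $h$ *periods*, so that $m=Kh$. Each period has two halves of $\ell=\lfloor T/(2m)\rfloor$ slots, and $\ell m\ge T/4$. Every device has the range $[0,1]$ and $x_0=B=T$, and must be full at the end of each session. Leftover slots are placed at the start of the first session with $c_t=o_t=0$, which forces $u_t=0$ there.

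In period $j$, agent $n$ consumes at rate 1 during the first half if $b_{n,j}=1$, and during the second half if $b_{n,j}=0$. It consumes nothing in the other half. If $j$ is the $i$-th period of its session, put $y_j=i/h$. The target is $\frac14-y_j$ on the first half and $\frac34-y_j$ on the second.

*3) The optimum:* Let $\hat q_j=\frac1N\sum_nb_{n,j}$, and define
$$
a_j=\frac{1/4+\sigma/2}{\max\{\hat q_j,1/4\}+\sigma}\in[0,1],\qquad X_j^*=\tfrac14+\sigma\big(\tfrac12-a_j\big).
$$
Then $|X_j^*-\frac14|\le\sigma/2$, and $X_j^*$ is a $4\sigma$-Lipschitz function of $\hat q_j$.

Suppose that all $\hat q_j\ge\frac14$, so that $X_j^*=\hat q_ja_j$. Let $u_n^*$ take the values $(a_j,1-a_j)$ on the two halves of period $j$ if $b_{n,j}=1$, and $(0,1)$ otherwise. This schedule is feasible. It leaves the battery full at the end of each period, and also at mid-period when $b_{n,j}=0$. The average load is $(X_j^*,1-X_j^*)$.

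The marginal cost $\mu_n=\bar u^*-o+\sigma u_n^*$ equals $y_j+\sigma/2$ on both halves when $b_{n,j}=1$. When $b_{n,j}=0$, it equals $y_j+\sigma/2-\sigma a_j$ on the first half and $y_j+\sigma/2+\sigma a_j$ on the second. Within a session, after any leftover slots, it therefore only jumps upward, and only when the battery is full. Between periods it rises by at least $1/h-2\sigma\ge1/(2h)$.

Let $u_n$ be any feasible schedule. Its levels agree with those of $u_n^*$ on the leftover slots and at the ends of sessions. Summation by parts gives
$$
\sum_t\mu_{n,t}(u_{n,t}-u_{n,t}^*)=\sum_{t<T}(\mu_{n,t+1}-\mu_{n,t})(x_{n,t}^*-x_{n,t})\ge\frac1{2h}\sum_jd_{n,j},
$$
where $d_{n,j}\ge0$ is the room left in the battery at the start of period $j$. By (2), $u^*$ is optimal.

Let $U_{n,j}$ be the mean of $\hat u_n$ on the first half of period $j$. If $b_{n,j}=0$, nothing is consumed in that half, so $\ell U_{n,j}\le d_{n,j}$. Define
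$$
X_j=\frac1N\sum_nU_{n,j},\qquad Y_j=\frac1N\sum_n(1-b_{n,j})U_{n,j},\qquad W_j=(X_j-X_j^*)^2+\frac{Y_j}h .
$$
Then (2) gives $F(\hat u)-F^*\ge\frac1{8m}\sum_jW_j$.

By Hoeffding's inequality, some $\hat q_j$ is below $\frac14$ with probability at most $me^{-0.045N}$. As $W_j\le2$ in all cases,
$$
\mathbb E[F(\hat u)-F^*]\ge\frac18\Big(\frac1m\sum_j\mathbb EW_j-2me^{-0.045N}\Big). \tag{9}
$$

*4) Lower bound:* Fix $j$, $q$ and $\Pi$, and omit the index $j$. Let $\alpha_n$ and $\alpha'_n$ be the conditional means of $U_n$ given $b_n=1$ and $b_n=0$. They lie in $[0,1]$ and are the same under both signs. Put
$$
A^\pm=\frac1N\sum_n\rho_n^\pm\alpha_n,\qquad Y^\pm=\frac1N\sum_n(1-\rho_n^\pm)\alpha'_n,\qquad e^\pm=A^\pm+Y^\pm-\mathbb E^\pm[X^*\mid\Pi].
$$
By Jensen's inequality, $\mathbb E^\pm[W\mid\Pi]\ge(e^\pm)^2+Y^\pm/h$.

If $|e^-|>1/20$ or $Y^->1/400$, then $\mathbb E^-[W\mid\Pi]\ge1/(400h)$. Otherwise $A^-\ge0.19$, and (8) gives
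$$
A^+-A^-\ge\tfrac\delta2A^-\ge0.095\,\delta,\qquad Y^--Y^+\le12\,\delta Y^-\le0.03\,\delta .
$$
A monotone coupling of the bits shows that the conditional means of $X^*$ differ by at most $4\sigma\cdot2\delta\le0.02\,\delta$. Hence $e^+-e^-\ge0.045\,\delta$, and $(e^+)^2+(e^-)^2\ge\delta^2/1000$.

The choice of $h$ gives $m/N_\varepsilon\le1/h$, so that $\delta^2=m/(100N_\varepsilon)\le1/(100h)$. In both cases, Lemma 5 therefore applies with $\kappa=\delta^2/1000$, and
$$
\frac1m\sum_j\mathbb EW_j\ge\frac m{4\cdot10^5N_\varepsilon}.
$$
Since $N\ge10^4$, the exponential term in (9) is less than half of this. Finally, $m\ge\frac18\min\{T,K/\sigma,\sqrt{KN_\varepsilon}\}$. Combining this with paragraph 1 gives the second rate.

**Theorem 2:** Let $N\ge2$, $1\le K\le T$, $0<\varepsilon\le1$ and $0\le\sigma\le1$. For the storage devices of Section II,
$$
c_0\min\Big\{1,\frac T{N_\varepsilon},\frac K{\sigma N_\varepsilon},\sqrt{\frac K{N_\varepsilon}}\Big\}\ \le\ \mathcal R_{\rm sto}\ \le\ C_0\min\Big\{1,\frac T{N_\varepsilon},\frac{KL^2}{\sigma N_\varepsilon},L\sqrt{\frac K{N_\varepsilon}}\Big\},
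$$
where terms divided by $\sigma=0$ are infinite.

The upper bounds in both theorems hold for the duality gap. They therefore also bound the dual error $F^*-\mathbb ED(\hat\lambda)$, which is the measure of precision used in [1]. The lower bounds concern the cost of the schedules.

## VI. Conclusion

For the lossless devices considered here, the cost of local privacy remains bounded, and vanishes with the size of the fleet, however fine the time grid is. Vehicles reach the rate $K/(N\varepsilon^2)$ up to logarithmic factors, even with symmetric two-way charging. Devices that consume while connected can be harder to coordinate. Without wear cost and on a fine grid, their rate is $\sqrt{K/(N\varepsilon^2)}$. Adding a small artificial wear cost, of the kind that [1] uses to preserve battery life, then makes dual splitting optimal among all private protocols up to a logarithm.

The constants have not been optimized, and the powers of $\log N$ are not claimed to be sharp. Algorithm 1 uses $N$ successive broadcasts, and every agent computes a best response to each. Two-way chargers with unequal limits are covered only by Theorem 2. Conversion losses and self-discharge are left for future work.

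## References

[1] F. Belletti, C. Le Floch, S. Moura, and A. M. Bayen, "Privacy-preserving dual splitting distributed optimization with application to load flattening in California," in *IEEE Conference on Decision and Control*, 2015.

[2] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?" *SIAM Journal on Computing*, vol. 40, no. 3, 2011.

[3] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Minimax optimal procedures for locally private estimation," *Journal of the American Statistical Association*, vol. 113, no. 521, 2018.

[4] S. Han, U. Topcu, and G. J. Pappas, "Differentially private distributed constrained optimization," *IEEE Transactions on Automatic Control*, vol. 62, no. 1, 2017.

[5] J. Hsu, Z. Huang, A. Roth, and Z. S. Wu, "Jointly private convex programming," in *ACM-SIAM Symposium on Discrete Algorithms*, 2016.

[6] E. Nozari, P. Tallapragada, and J. Cortés, "Differentially private distributed convex optimization via functional perturbation," *IEEE Transactions on Control of Network Systems*, vol. 5, no. 1, 2018.

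[7] J. Błasiok, M. Bun, A. Nikolov, and T. Steinke, "Towards instance-optimal private query release," in *ACM-SIAM Symposium on Discrete Algorithms*, 2019.

[8] A. Edmonds, A. Nikolov, and J. Ullman, "The power of factorization mechanisms in local and central differential privacy," in *ACM Symposium on Theory of Computing*, 2020.

[9] F. Bach, "Duality between subgradient and conditional gradient methods," *SIAM Journal on Optimization*, vol. 25, no. 1, 2015.

[10] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," in *ACM Symposium on Theory of Computing*, 2010.

[11] R. Hall, A. Rinaldo, and L. Wasserman, "Differential privacy for functions and functional data," *Journal of Machine Learning Research*, vol. 14, 2013.

[12] J. Cruise, L. Flatley, R. Gibbens, and S. Zachary, "Control of energy storage with market impact: Lagrangian approach and horizons," *Operations Research*, vol. 67, no. 1, 2019.

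[13] M. H. Overmars and J. van Leeuwen, "Maintenance of configurations in the plane," *Journal of Computer and System Sciences*, vol. 23, no. 2, 1981.

[14] J. Duchi and R. Rogers, "Lower bounds for locally private estimation via communication complexity," in *Conference on Learning Theory*, 2019.

[15] L. P. Barnes, W.-N. Chen, and A. Özgür, "Fisher information under local differential privacy," *IEEE Journal on Selected Areas in Information Theory*, vol. 1, no. 3, 2020.

[16] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *Journal of Computer and System Sciences*, vol. 68, no. 4, 2004.
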